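# KERNEL IDENTIFICATION OF DIFFUSION SYSTEMS WITH MEASURABLE COEFFICIENTS, WITH APPLICATION TO ANISOTROPIC AQUIFERS

Claude

*Autonomous unpublished manuscript*

The problem considered is to recover the coefficients of a well-posed linear second order equation in $d$ space variables, uniformly elliptic or parabolic, from finitely many solutions. The diffusion matrix, drift and absorption coefficient are all unknown, may vary in time, and need only be bounded and measurable. The solutions are responses to known smooth Gaussian forcing functions acting throughout the domain.

We prove that $D=(d+1)(d+2)/2$ such solutions almost surely determine all the coefficients, and that with smooth forcing this number cannot be lowered. Given uniformly scattered measurements with bounded noise variance, substituting the derivatives of a kernel regression estimate into the equation recovers the diffusion matrix consistently for every such system, although the derivatives being estimated need not exist. For Hölder coefficients of noninteger order and $d\ge2$, a suitable kernel and bandwidth give the minimax rate for smooth forcing, in probability with $D$ solutions and in mean square with $D+2$. For a parabolic equation with time-independent coefficients, one solution suffices for uniqueness and consistency.

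*AMS subject classifications.* 62G08, 62G20, 35R30.
*Key words and phrases.* Kernel derivatives, system identification, measurable coefficients, universal consistency, minimax rate.

## 1. Introduction.

Let $\Omega$ be a bounded open subset of $\mathbb R^d$, and consider the equation

$$Lu\equiv\tau\,\partial_tu-\nabla\cdot(A\nabla u)+b\cdot\nabla u+cu=f.\tag{1}$$

In the *steady case*, $\tau=0$ and the variable is $z=x\in U=\Omega$. In the *time-varying case*, $\tau=1$ and $z=(t,x)\in U=(0,1)\times\Omega$. The coefficients are functions of $z$, and $\nabla$ acts on $x$ only. Write $u_f$ for the weak solution with zero boundary (and initial) values. Forcing functions $f_1,\dots,f_J$ produce responses $u_j=u_{f_j}$, and one records

$$Y_{ij}=u_j(Z_{ij})+N_{ij},\qquad 1\le i\le n,\quad 1\le j\le J.$$

Schuster and Yakowitz (1979) proved that the derivatives of kernel regression estimates converge, and proposed to identify a system by substituting them into its equation. They suggested several forcing functions for systems of higher order. They named ground water, heat and pollution diffusion as intended uses, and left efficiency open.

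In those uses $A$ is a transmissivity or conductivity tensor, which jumps across layers and inclusions. The solutions then need not have second derivatives, so convergence of derivatives cannot justify the method. We show that the method is nevertheless valid.

Put $p=d+2\tau$, $\ r\circ z=(r^2t,rx)$, $\ |z|=\max(|x|,|t|^{1/2})$ and $Q_r=\{|z|<r\}$, omitting $t$ in the steady case. With $k_h(z)=h^{-p}k(h^{-1}\circ z)$, the kernel estimate of $u_j$ is

$$\hat u_j(z)=\frac{|U|}{n}\sum_{i=1}^nY_{ij}\,k_h(z-Z_{ij}).$$

At each $z$, minimize

$$\sum_{j=1}^J\big(\tau\partial_t\hat u_j-\bar A:\nabla^2\hat u_j+\bar b\cdot\nabla\hat u_j+\bar c\,\hat u_j-f_j\big)^2(z)\tag{2}$$

over symmetric matrices $\bar A$, vectors $\bar b$ and numbers $\bar c$, taking the minimizer of least norm. Here $A:B=\operatorname{tr}AB$, and matrices carry the associated Euclidean norm. This is a linear regression with

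$$D=(d+1)(d+2)/2$$

unknowns. The estimator $\hat A(z)$ is the point of $\{\Lambda^{-1}I\le A\le\Lambda I\}$ nearest to the minimizing $\bar A$.

We work under four assumptions.

(i) $A,b,c$ are measurable, $A$ is symmetric, $\Lambda^{-1}I\le A\le\Lambda I$ and $|b|,|c|\le\Lambda$, where $\Lambda\ge2$. In the steady case we also require $\|u\|_{H_0^1}\le\Lambda\|Lu\|_{H^{-1}}$ on $H^1_0(\Omega)$, normed by $\|\nabla u\|_2$. This is automatic if $b=c=0$. An operator satisfying (i) for some $\Lambda$ is called *admissible*.

(ii) The forcing functions are known, and $f_j=\sum_\nu\zeta_{j\nu}e_\nu$ with independent standard normal $\zeta_{j\nu}$. The $e_\nu$ are fixed smooth functions with $\sum_\nu\|e_\nu\|_{C^m(\bar U)}<\infty$ for every $m$, and the $C^1$ closure of their span contains $C_c^\infty(U)$. An example is a Fourier series on a larger box, with rapidly decreasing nonzero weights.

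(iii) Given the $f_j$, the pairs $(Z_{ij},N_{ij})$ are independent, $Z_{ij}$ is uniform on $U$, $E[N_{ij}|Z_{ij}]=0$ and $E[N_{ij}^2|Z_{ij}]\le\sigma^2$.

(iv) $k\in C_c^\infty(Q_1)$, and $k*P=P$ for polynomials $P$ of degree at most 2.

Theorem 1 states that $D$ solutions almost surely determine $(A,b,c)$ among all admissible operators, and that the number $D$ is sharp. Theorem 2 states that for $J\ge D$ and every admissible operator,

$$E\int_U|\hat A-A|^2\to0\qquad\text{if }h\to0\text{ and }nh^{p+4+\epsilon}\to\infty\text{ for some }\epsilon>0.$$

This is an analogue, for identification, of the universal consistency theorem of Stone (1977).

For Hölder coefficients of noninteger order $\alpha$, Theorem 3 gives the rate

$$n^{-\alpha/(2\alpha+p+4)}.$$

For $d\ge2$ it also shows that no estimator does better when the forcing functions are bounded in $C^3$. Bounding the error of each derivative in (2) separately gives only $n^{-(\alpha-1)/(2\alpha+p+2)}$ for $\alpha>1$, and nothing for $\alpha<1$. The gain arises because the large part of the bias has the same form for all solutions, so that the free parameters $\bar b,\bar c$ absorb it. Theorem 4 treats a single transient record.

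The closest earlier result is that of Bal and Uhlmann (2013). They reconstruct anisotropic elliptic coefficients, up to a gauge, by pointwise linear algebra on the Hessians of suitably chosen solutions. This needs coefficients regular enough for the Hessians to exist. Alberti (2022) uses random boundary values to secure nondegeneracy conditions of this kind, also under regularity assumptions. For a scalar coefficient, Bonito et al. (2017) prove uniqueness and stability under Sobolev regularity, Nickl, van de Geer and Wang (2020) obtain statistical rates, and Liu, Chang and Hu (2026) study minimax estimation of linear functionals. Boullé et al. (2026) identify analytic systems from one input. We know of no earlier uniqueness theorem for measurable matrix coefficients from finitely many solutions in general dimension, and no earlier minimax rate for the matrix.

The proofs borrow three ideas. Comparison with a frozen operator over a geometric sequence of scales is the method of Campanato and of Caffarelli (1989). The invariant cone in Lemma 3 is akin to the growth and decay alternative of Simon (1983). That rough solutions look smoother when compared with other solutions than with polynomials is familiar from Avellaneda and Lin (1987) and Owhadi and Zhang (2007).

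## 2. Kernel derivatives of solutions, and uniqueness.

We use the following standard facts. See Gilbarg and Trudinger (1983, Chapters 6 and 8) and Ladyženskaja, Solonnikov and Ural'ceva (1968, Chapters III and IV).

- *Energy estimate.* $\|u_f\|_2+\|\nabla u_f\|_2\le C\|f\|_{\mathcal D}$, where $\mathcal D$ is $H^{-1}$ or $L^2(0,1;H^{-1})$ according to the case.
- *Caccioppoli inequality.* If $Lu=f$ in $Q_1$, then $\|\nabla u\|_{L^2(Q_{1/2})}\le C(\|u\|_{L^2(Q_1)}+\|f\|_\infty)$.
- *Local boundedness.* On compact subsets of $U$, $|u_f|\le C\|f\|_\infty$.
- *Schauder estimate.* If the coefficients are bounded in $C^\alpha$, with $\alpha>1$ not an integer, then on compact subsets $\|u_f\|_{C^{1+\alpha}}\le C\|f\|_{C^{\alpha-1}}$.

In the time-varying case, Hölder spaces of noninteger order are the parabolic ones, in which $t$ has degree 2.

Fix a Lebesgue point $z_0\in U$ of $A$ and take it as origin. Write $v^r(z)=v(r\circ z)$, $K_hu=k_h*u$, and

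$$A_0=A(z_0),\qquad L_0=\tau\partial_t-A_0:\nabla^2,\qquad\delta(r)=r+\|A^r-A_0\|_{L^{p+1}(Q_1)}.$$

Since $A$ is bounded, $\delta(r)\to0$ as $r\to0$.

Let $\mathcal P$ be spanned by the polynomials of degree at most 2 in $x$ and, if $\tau=1$, by $t$. Give it the Euclidean norm of the coefficients. For $\rho\le1$ the dilation $T_\rho P=P^\rho$ satisfies $\rho^2|P|\le|T_\rho P|\le|P|$. Let $\Pi v\in\mathcal P$ be the Taylor polynomial of $k*v$ at 0. By (iv), $\Pi$ is a bounded projection of $L^2(Q_1)$ onto $\mathcal P$.

For $R\le1$, a *local solution* is a function $u$ with $u,\nabla u\in L^2(Q_R)$ such that $f=Lu$ is a function with

$$[f]=\sup_{Q_R}|f(z)-f(0)|/|z|<\infty.$$

Put $\|u\|_*=\|u\|_{L^2(Q_R)}+|f(0)|+[f]$, so that $\|u_f\|_*\le C\|f\|_{C^1}$. For $r\le R$ and a constant $M\ge1$, define

$$P_ru=\Pi u^r,\qquad\mathcal E_ru=\|u^r-P_ru\|_{L^2(Q_1)}+|r^2f(0)-L_0P_ru|+Mr^3[f].$$

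Thus $P_r$ is linear and $\mathcal E_r$ is a seminorm. The noiseless regressors and response in (2), suitably scaled, are

$$X_h(u)=(-h^2\nabla^2K_hu,\ h\nabla K_hu,\ K_hu)(0)\in\mathbb R^D,\qquad y_h(u)=h^2(f-\tau\partial_tK_hu)(0).$$

Up to fixed factors, $X_h(u)$ lists the coefficients of $P_hu$ other than that of $t$. The coefficient of $t$ is $h^2\partial_tK_hu(0)$.

**LEMMA 1.** *There is $C_1\ge1$, depending only on $d,\Lambda,k$, with the following property. Let $0<\rho\le1/4$, $M\ge\rho^{-3-p/2}$ and $M\delta(r)\le1$. For a local solution $u$ put $S=\mathcal E_ru+M\delta(r)|P_ru|$. Then*

$$\mathcal E_{\rho r}u\le C_1\rho^3S,\qquad|T_\rho^{-1}P_{\rho r}u-P_ru|\le C_1S.\tag{3}$$

**PROOF.** Write $P=P_ru$, and let $a$ be the constant $r^2f(0)-L_0P$. Rescaling (1) gives

$$L_0(u^r-P)=a+\nabla\cdot F+F_0,$$

where

$$F=(A^r-A_0)\nabla u^r,\qquad F_0=r^2(f^r-f(0))-rb^r\cdot\nabla u^r-r^2c^ru^r.$$

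Both $\|u^r\|_{L^2(Q_1)}$ and $r^2\sup_{Q_r}|f|$ are at most $C(|P|+\mathcal E_ru)$. Let $1/m=1/2+1/(p+1)$. By the Caccioppoli and Hölder inequalities, the $L^m(Q_{1/2})$ norms of $F$ and $F_0$ are at most

$$C\{\delta(r)(|P|+\mathcal E_ru)+r^3[f]\}\le CS/M.$$

Extend $F,F_0$ by zero outside $Q_{1/2}$. The fundamental solution $\Gamma$ of $L_0$ and its gradient belong to $L^{(p+1)/p}(Q_1)$. By Young's inequality, $w=\Gamma*(\nabla\cdot F+F_0)$ satisfies $\|w\|_{L^2(Q_{1/2})}\le CS/M$.

The function $v=u^r-P-w$ solves $L_0v=a$ in $Q_{1/2}$, with $\|v\|_2+|a|\le CS$. By the interior estimates for constant coefficients, its Taylor polynomial $P'\in\mathcal P$ satisfies

$$L_0P'=a,\qquad|P'|\le CS,\qquad|v-P'|\le CS|z|^3\ \text{ on }Q_{1/4}.$$

Set $P''=T_\rho(P+P')$. Then $L_0P''=(\rho r)^2f(0)$ and

$$\|u^{\rho r}-P''\|_{L^2(Q_1)}\le C(\rho^3+\rho^{-p/2}/M)S\le C\rho^3S.$$

Applying $\Pi$ gives $|P_{\rho r}u-P''|\le C\rho^3S$. These bounds control the first two terms of $\mathcal E_{\rho r}u$, and the third is at most $\rho^3S$. Finally, $|T_\rho^{-1}P_{\rho r}u-P|\le|P'|+C\rho S$. ∎

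**LEMMA 2.** *For each $\eta>0$ there is $\delta_0>0$, depending only on $\eta,d,\Lambda,k$, with the following property. Suppose $\bar Q_{4R}\subset U$ and $\delta(3R)\le\delta_0$. Then there is a linear space $V$ of solutions $u_g$, with $g\in C_c^\infty(Q_{4R})$, such that $\dim V=\dim\mathcal P$ and*

$$\mathcal E_Rv<\eta|P_Rv|\qquad\text{for all }v\in V,\ v\ne0.\tag{4}$$

**PROOF.** Let $L^R=\tau\partial_t-\nabla\cdot A^R\nabla+Rb^R\cdot\nabla+R^2c^R$. For $P\in\mathcal P$, solve

$$L^Rw=(L_0-L^R)P=\nabla\cdot((A^R-A_0)\nabla P)-Rb^R\cdot\nabla P-R^2c^RP$$

in $Q_3$, with zero boundary (and initial) values. In the steady case this problem is coercive, because $R\le\delta_0$ is small. The energy estimate gives $\|w\|_2\le C\delta(3R)|P|$.

Define $v$ by $v^R=P+w$. Then $Lv$ is the constant $R^{-2}L_0P$ on $Q_{3R}$, and

$$\mathcal E_Rv+|P_Rv-P|\le C\delta(3R)|P|.\tag{5}$$

Take $\chi\in C_c^\infty(Q_{3R})$ equal to 1 on $Q_{2R}$. Then $\chi v$ is the solution for the forcing $L(\chi v)\in\mathcal D$, which has compact support and is constant on $Q_{2R}$. A fine mollification $g$ of this forcing equals the same constant on $Q_R$. By the energy estimate, $u_g$ is as close to $\chi v$ in $L^2$ as we please.

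Use the same mollifier for all $P$. We obtain a linear map $P\mapsto u_g$ for which (5) holds with $2C$ in place of $C$. For small $\delta_0$ this map is injective and its range satisfies (4). ∎

Give $V$ the Euclidean norm $|v|=|P_Rv|$. The next lemma is the main step. It shows that at scale $h$ the kernel derivatives of all solutions obey one linear relation, with an error which is a power of $h$ however slowly $\delta$ tends to zero.

**LEMMA 3.** *Let $0<\gamma<1$. For every sufficiently small $R$ there is a space $V$ as in Lemma 2 such that the following hold for all small $h$ and all local solutions $u$.*

(a) *There is a linear projection $G_h$ of the local solutions onto $V$, with $X_h(G_hu)=X_h(u)$ and $|G_hu|\le C\|u\|_*$.*

(b) *$X_h$ maps $V$ onto $\mathbb R^D$, and its $D$ singular values are at least $h^2\mu(h)$, where $\mu(h)=h^{o(1)}$.*

(c) *There is $\theta_h\in\mathbb R^D$, not depending on $u$, such that $\theta_h\to(A_0,0,0)$ and*

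$$|y_h(u)-\theta_h\cdot X_h(u)|\le Ch^{2+\gamma}\|u\|_*.$$

*If $\delta(r)=O(r^\alpha)$ with $0<\alpha<\gamma$, then $\mu(h)\ge1/C$ and $|\theta_h-(A_0,0,0)|\le Ch^\alpha$.*

**PROOF.** Choose $\rho_0\le1/4$ with $4C_1\rho_0^{1-\gamma}\le1$, and put

$$M=\rho_0^{-6-p},\qquad\eta=\rho_0^6/(4C_1).$$

Take $R$ so small that Lemma 2 applies and $M\delta(r)\le\eta$ for $r\le R$. Every $h\le\rho_0R$ equals $R\rho^\ell$ for an integer $\ell$ and some $\rho\in[\rho_0^2,\rho_0]$. Write $P_i,\mathcal E_i,\delta_i$ for the quantities at radius $R\rho^i$. Lemma 1 applies at each of these radii.

We first follow $V$ through the scales. Let $\kappa_i$ be the maximum of $\mathcal E_iv/|P_iv|$ over nonzero $v\in V$, and put $a_i=\kappa_i+M\delta_i$. Suppose $P_i$ is injective on $V$ and $\kappa_i\le\eta$, as is true for $i=0$. Then $C_1a_i\le1/2$, and (3) gives

$$|P_{i+1}v|\ge\rho^2(1-C_1a_i)|P_iv|,\qquad\kappa_{i+1}\le2C_1\rho\,a_i\le\tfrac12\rho^\gamma a_i\le\eta.$$

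By induction, every $P_i:V\to\mathcal P$ is bijective, and

$$|P_iv|\ge\rho^{2i}\pi_i|v|,\qquad\pi_i=\prod_{l<i}(1-C_1a_l),\qquad\kappa_i\le\rho^{\gamma i}+M\sum_{l<i}\rho^{\gamma(i-l)}\delta_l.\tag{6}$$

Since $\delta(r)\to0$, we have $\kappa_i\to0$ and $\log\pi_i=o(i)$, uniformly in $\rho$. If $\delta(r)=O(r^\alpha)$ with $\alpha<\gamma$, then $\kappa_i\le C\rho^{\alpha i}$ and $\pi_i\ge1/C$. As $\ell\le C\log(1/h)$, this proves (b), with $\mu(h)$ a constant multiple of $\pi_\ell$.

Now let $u$ be any local solution. Let $v_i\in V$ satisfy $P_iv_i=P_iu$, and put $\varepsilon_i=\mathcal E_i(u-v_i)$. Then $|v_0|+\varepsilon_0\le C\|u\|_*$. Because $P_i(u-v_i)=0$, the term containing $\delta$ drops out of (3), which gives

$$\mathcal E_{i+1}(u-v_i)\le C_1\rho^3\varepsilon_i,\qquad|P_{i+1}(v_{i+1}-v_i)|=|P_{i+1}(u-v_i)|\le C_1\varepsilon_i.$$

Since $v_{i+1}-v_i\in V$, its seminorm $\mathcal E_{i+1}$ is at most $\eta C_1\varepsilon_i$. Hence

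$$\varepsilon_{i+1}\le C_1(\rho^3+\eta)\varepsilon_i\le\rho^{2+\gamma}\varepsilon_i.\tag{7}$$

By (6) and (7), $|v_{i+1}-v_i|\le C\rho_0^{\gamma i}\pi_{i+1}^{-1}\varepsilon_0$, and these bounds are summable. So (a) holds with $G_hu=v_\ell$.

For (c), define a linear functional $\Phi$ on $\mathcal P$ by $\Phi(P_\ell v)=h^2(Lv)(0)$ for $v\in V$. The definition of $\kappa_\ell$ gives $|\Phi(P)-L_0P|\le\kappa_\ell|P|$. Also, by (7),

$$|h^2f(0)-\Phi(P_\ell u)|=h^2|L(u-v_\ell)(0)|\le\varepsilon_\ell\le Ch^{2+\gamma}\|u\|_*.\tag{8}$$

In the steady case this is (c).

In the time-varying case, apply (8) to the local solution $u=t$. Here $f=1+c(z)t$ and $P_\ell u=h^2t$, so $\Phi(t)=1+O(h^\gamma)$. Now divide (8), for general $u$, by $\Phi(t)$. The term $h^2\partial_tK_hu(0)$ then has coefficient exactly one. Replacing $h^2f(0)/\Phi(t)$ by $h^2f(0)$ costs at most $Ch^{2+\gamma}\|u\|_*$. The remaining terms define $\theta_h\cdot X_h(u)$, with $|\theta_h-(A_0,0,0)|\le C(\kappa_\ell+h^\gamma)$. ∎

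**LEMMA 4.** *Let $J\ge D$, and let $\mathbf X_h$ be the $J\times D$ matrix with rows $X_h(u_j)$. For small $h$ its least singular value is at least $h^2\mu(h)s_h$, where*

$$E[s_h^{-q}]\le C_q\qquad\text{for }0<q<J-D+1.$$

**PROOF.** Let $\{u_{g_l}\}$ be an orthonormal basis of $V$. By Lemma 3(a), the map $f\mapsto G_hu_f$ is bounded on $C^1$ uniformly in $h$, and it sends $g_l$ to $u_{g_l}$. By (ii) we may replace the $g_l$ by fixed finite combinations of the $e_\nu$, so close that their images form a basis with uniformly bounded inverse.

Thus each unit vector $v\in V$ equals $\sum a_\nu G_hu_{e_\nu}$ with $\sum a_\nu^2\le C$. The Schwarz inequality gives $\sum_\nu\langle v,G_hu_{e_\nu}\rangle^2\ge1/C$. Therefore

$$\text{the Gaussian vector }(G_hu_1,\dots,G_hu_J)\text{ has covariance at least }I/C.\tag{9}$$

Factor $X_h|_V=B_hO_h$, where $O_h:V\to\mathbb R^D$ has orthonormal rows and the square matrix $B_h$ has singular values at least $h^2\mu(h)$. Then $\mathbf X_h=\mathbf GB_h^T$, where $\mathbf G$ has rows $O_hG_hu_j$. By (9), the entries of $\mathbf G$ have joint covariance at least $I/C$.

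Let $s_h$ be the least singular value of $\mathbf G$, and let $d_l$ be the distance of column $l$ from the span of the other columns. Then $s_h^{-2}\le\operatorname{tr}(\mathbf G^T\mathbf G)^{-1}=\sum d_l^{-2}$. Given the other columns, column $l$ is Gaussian with covariance at least $I/C$. Its projection on a $(J-D+1)$-dimensional space orthogonal to them therefore has a bounded density. Hence $E[d_l^{-q}]\le C_q$ for $q<J-D+1$. ∎

**THEOREM 1.** (a) *Let $L$ be admissible and $J\ge D$. With probability one, every admissible $L'$ satisfying $L'u_j=f_j$ for $j=1,\dots,J$ has $A'=A$, $b'=b$ and $c'=c$ almost everywhere.*

(b) *Let $J<D$. For every admissible $L$ with smooth coefficients and all smooth $f_1,\dots,f_J$, there is an admissible $L'$ with smooth coefficients, the same $J$ solutions, and $A'\ne A$.*

In (a), the operator $L'$ may depend on the forcing functions.

**PROOF.** (a) At a Lebesgue point of $A$, take $\gamma=1/2$. Lemma 4 gives $\Pr[s_h<h^{1/8}]\le Ch^{1/16}$. By the Borel–Cantelli lemma, almost surely the least singular value of $\mathbf X_h$ exceeds $h^{9/4}$ for all small $h$ of the form $2^{-i}$. By Fubini's theorem, almost surely this holds at almost every $z_0$. This event does not involve $L'$.

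Let such a $z_0$ also be a Lebesgue point of $A'$. The quantities $X_h(u_j)$ and $y_h(u_j)$ are the same for both operators. Applying Lemma 3(c) to each gives $|\mathbf X_h(\theta_h-\theta_h')|=O(h^{5/2})$. Hence $\theta_h-\theta_h'\to0$ along $h=2^{-i}$, and $A(z_0)=A'(z_0)$.

Subtracting the two equations now gives $(b-b')\cdot\nabla u_j+(c-c')u_j=0$ almost everywhere. It remains to show that the vectors $(u_j,\nabla u_j)(z)$ span $\mathbb R^{d+1}$. Put $\xi_\nu=(u_{e_\nu},\nabla u_{e_\nu})$. Since $\sum\|\xi_\nu\|_2<\infty$, for almost every $z$ these vectors are the independent Gaussian sums $\sum_\nu\zeta_{j\nu}\xi_\nu(z)$. So it suffices that the $\xi_\nu(z)$ span for almost every $z$.

Suppose not. Then a measurable unit vector $\omega(z)$ is orthogonal to all $\xi_\nu(z)$ on a compact set $F\subset U$ of positive measure. For $\varphi\in C_c^\infty(U)$, mollification and (ii) show that $L\varphi$ is a limit in $\mathcal D$ of combinations of the $e_\nu$. By the energy estimate, $\omega\cdot(\varphi,\nabla\varphi)=0$ almost everywhere on $F$. Taking $\varphi$ equal to $1,x_1,\dots,x_d$ near $F$ gives $\omega=0$, a contradiction.

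(b) The $u_j$ are smooth in $U$. The $J\times D$ matrix with rows $(\nabla^2u_j,\nabla u_j,u_j)$ has constant rank near a point where its rank is largest. It therefore has a smooth nonvanishing null vector there. This is a differential operator $\mathcal M$ in $x$, of order at most 2, which annihilates every $u_j$ on an open set.

If $\mathcal M$ has order 1 or 0, replace it by $\partial_{x_1}\mathcal M$ or $\partial_{x_1}^2\mathcal M$, so that its second order part is not identically zero. Take $L'=L+\epsilon\chi\mathcal M$, where $\chi$ is a cutoff supported in that open set and equal to 1 at a point where the second order part is nonzero. For small $\epsilon$, $L'$ has the form (1) and is admissible. ∎

## 3. Convergence rates from noisy sampled data.

We first carry a relation such as Lemma 3(c) over to the estimator.

**LEMMA 5.** *Let $J\ge D$ and let $z_0$ be a Lebesgue point of $A$. Suppose that for small $h$ there is a bounded vector $\theta_h$, with first block within $\kappa(h)$ of $A_0$, such that for some $\beta>0$ and $m$*

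$$|y_h(u_f)-\theta_h\cdot X_h(u_f)|\le Ch^{2+\beta}\|f\|_{C^m}.\tag{10}$$

*Then for $0<q\le2$ with $q<J-D+1$,*

$$E|\hat A(z_0)-A_0|^q\le C(\kappa(h)+\epsilon_n)^q,\qquad\epsilon_n=\frac{h^\beta+(nh^{p+4})^{-1/2}}{\mu(h)}.$$

**PROOF.** Form $\hat{\mathbf X}$ and $\hat{\mathbf y}$ from the rows $X_h(u_j)$ and responses $y_h(u_j)$ by putting $\hat u_j$ in place of $K_hu_j$. Problem (2) is the regression of $\hat{\mathbf y}$ on $\hat{\mathbf X}$, with parameter $\hat\theta=(\bar A,h\bar b,h^2\bar c)$.

Let $B=1+\sum_j\|f_j\|_{C^m}$, which has moments of all orders. Given the forcing functions, each entry of $\hat{\mathbf X}$ and $\hat{\mathbf y}$ is unbiased for its noiseless value. By (iii) and local boundedness, its variance is at most $CB^2/(nh^p)$. Hence

$$W=\frac{|\hat{\mathbf X}-\mathbf X_h|+|\hat{\mathbf y}-\hat{\mathbf X}\theta_h|}{h^2\mu(h)}\quad\text{satisfies}\quad E[W^2\mid f_1,\dots,f_J]\le CB^2\epsilon_n^2.$$

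If $W\le s_h/2$, the least singular value of $\hat{\mathbf X}$ is at least $h^2\mu(h)s_h/2$, so $|\hat\theta-\theta_h|\le2W/s_h$. Projection onto a convex set containing $A_0$ does not increase the distance to $A_0$. If $W>s_h/2$, we use the boundedness of $\hat A$. In both cases

$$|\hat A(z_0)-A_0|\le\kappa(h)+CW/s_h.$$

Finally, $E(W/s_h)^q\le C\epsilon_n^qE(B/s_h)^q$. The last expectation is bounded, by Hölder's inequality and Lemma 4 with an exponent slightly larger than $q$. ∎

**THEOREM 2.** *Assume (i)–(iv) and $J\ge D$. If $h\to0$ and $nh^{p+4+\epsilon}\to\infty$ for some $\epsilon>0$, then $\hat A(z)\to A(z)$ in probability at every Lebesgue point of $A$, and*

$$E\int_U|\hat A-A|^2\to0.$$

*At a point where $\delta(r)=O(r^\alpha)$ with $0<\alpha<1$, the bandwidth $h=n^{-1/(2\alpha+p+4)}$ gives an error $O_P(n^{-\alpha/(2\alpha+p+4)})$.*

**PROOF.** Apply Lemmas 3 and 5 with $\beta=\gamma$ and $q=1/2$. Since $\mu(h)=h^{o(1)}$, we have $\epsilon_n\to0$. Almost every point is a Lebesgue point and $\hat A$ is bounded, so the integral tends to zero. For the last assertion take $\gamma>\alpha$ and use the last sentence of Lemma 3. ∎

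Now let $\alpha>0$ be a noninteger. Let $\mathcal H_\alpha$ consist of the operators satisfying (i), for a fixed $\Lambda$, whose coefficient entries extend to the whole space with $C^\alpha$ norm at most $\Lambda$. Let $U_0\subset U$ be compact with nonempty interior. For the rest of this section, assume that $k$ also reproduces polynomials of degree at most $2\alpha$.

**LEMMA 6.** *Uniformly over $L\in\mathcal H_\alpha$ and $z_0\in U_0$, Lemma 4 holds with $\mu(h)\ge1/C$, and the hypothesis of Lemma 5 holds with $\beta=\alpha$ and $\kappa(h)=Ch^\alpha$.*

**PROOF.** We have $\delta(r)\le Cr^{\min(\alpha,1)}$ uniformly. So $R$ and the constants of Lemma 3 can be chosen uniformly, with $\mu(h)\ge1/C$.

The constants of Lemma 4 depend also on the forcing functions which generate $V$. For fixed forcing functions, the solutions depend continuously in $L^2$ on the coefficients in the uniform norm, by the energy estimate. Hence the strict inequality (4) persists in a neighborhood of $(L,z_0)$, with equivalent norms on $V$. Since $\mathcal H_\alpha\times U_0$ is compact, finitely many spaces of forcing functions suffice. This proves the first assertion.

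For $\alpha<1$ the second assertion is Lemma 3(c) with $\gamma>\alpha$.

Let $\alpha>1$, let $m>\alpha$ be an integer, and suppose $\|f\|_{C^m}\le1$. By the Schauder estimate, $u=u_f$ and $\nabla u$ are locally bounded in $C^\alpha$. Write

$$A\nabla u=A_0\nabla u+(A-A_0)\nabla u(0)+(A-A_0)(\nabla u-\nabla u(0)).$$

Each factor of the last product is a polynomial vanishing at 0, plus $O(|z|^\alpha)$. So the product is a polynomial of degree at most $2\alpha$ with zero gradient at 0, plus $O(|z|^{1+\alpha})$. Applying $\nabla\cdot K_h$ to it at 0 gives $O(h^\alpha)$.

Moreover, $K_h$ changes the values at 0 of $f$, $u$, $\nabla u$ and $b\cdot\nabla u+cu$ by $O(h^\alpha)$, and $\nabla\cdot K_hA$ is bounded. Applying $K_h$ to (1) therefore gives, at 0,

$$f-\tau\partial_tK_hu=-A_0:\nabla^2K_hu+(b-\nabla\cdot K_hA)\cdot\nabla K_hu+cK_hu+O(h^\alpha).$$

Multiplying by $h^2$ gives (10), and the first block of $\theta_h$ is exactly $A_0$. ∎

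For the lower bound we use perturbations of $A$ whose rows are divergence free. Let $d\ge2$ and fix a cylinder $Q$ with closure in $U$. For $\psi\in C_c^\infty(Q)$, let $\Psi$ be the $d\times d$ matrix with upper left block

$$\begin{pmatrix}\partial_2^2\psi&-\partial_1\partial_2\psi\\-\partial_1\partial_2\psi&\partial_1^2\psi\end{pmatrix}$$

and zeros elsewhere. Put $H=\Delta\Psi$, where $\Delta$ is the Laplacian in $x$. Then $\nabla\cdot(H\nabla v)=H:\nabla^2v$ for every $v$.

**LEMMA 7.** *Let $u$ and $u'$ solve (1) with $b=c=0$, and with $A=I$ and $A=I+H$ respectively. If $\|H\|_\infty$ is sufficiently small, then*

$$\|u'-u\|_2\le C\|\Psi\|_2\|f\|_{C^3}.$$

**PROOF.** The difference $w=u'-u$ satisfies

$$(\tau\partial_t-\Delta)w=H:\nabla^2u+\nabla\cdot(H\nabla w).$$

Let $\varphi$ solve $(-\tau\partial_t-\Delta)\varphi=w$ with zero boundary (and final) values. By interior regularity, $\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ have $L^2(Q)$ norms at most $C\|w\|_2$. Also, the $x$-derivatives of $u$ up to order 4 are bounded on $Q$ by $C\|f\|_{C^3}$. Integrating by parts,

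$$\|w\|_2^2=\int\Psi:\Delta(\varphi\nabla^2u)+\int w\,H:\nabla^2\varphi\le C\|\Psi\|_2\|f\|_{C^3}\|w\|_2+C\|H\|_\infty\|w\|_2^2.$$

The last term is absorbed on the left. ∎

**THEOREM 3.** (a) *Let $J\ge D$ and $h=n^{-1/(2\alpha+p+4)}$. For $0<q\le2$ with $q<J-D+1$, and for $n$ sufficiently large,*

$$\sup_{L\in\mathcal H_\alpha}\ \sup_{z\in U_0}E|\hat A(z)-A(z)|^q\le Cn^{-q\alpha/(2\alpha+p+4)}.$$

*In particular, the rate holds in probability for $J=D$ and in mean square for $J\ge D+2$.*

(b) *Let $d\ge2$ and $z_0\in U$, and let the noise be normal with variance $\sigma^2>0$. Allow any $J$, and any forcing functions chosen in advance, fixed or random, with $E\|f_j\|_{C^3}^2\le B_0$. There is $c_0>0$, independent of $n$ and $J$, such that for large $nJ$ every estimator $\tilde A$ satisfies*

$$\sup_{L\in\mathcal H_\alpha}\Pr\Big[|\tilde A(z_0)-A(z_0)|\ge c_0(nJ)^{-\alpha/(2\alpha+p+4)}\Big]\ge c_0.$$

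*The same holds for the error in $L^2(U_0)$. Both bounds remain true if $b=c=0$ is known.*

**PROOF.** Part (a) follows from Lemmas 5 and 6.

For (b), Lemma 7 bounds the Kullback–Leibler divergence of the data under $I+H$ from the data under $I$ by $CnJ\|\Psi\|_2^2$. Put $h=(nJ)^{-1/(2\alpha+p+4)}$ and

$$\psi(z)=\epsilon h^{\alpha+4}\psi_0(h^{-1}\circ(z-z_0)),$$

where $\psi_0\in C_c^\infty(Q_1)$ and $\Delta\partial_1^2\psi_0(0)\ne0$. The $C^\alpha$ norm of $H$ is at most $C\epsilon$, so both operators lie in $\mathcal H_\alpha$ for small $\epsilon$. We have $|H(z_0)|\ge\epsilon h^\alpha/C$, while the divergence is at most $C\epsilon^2nJh^{2\alpha+4+p}=C\epsilon^2$. Two laws with bounded divergence cannot be distinguished with vanishing error. This gives the pointwise bound.

For the integrated bound, place translates of $\psi$ in $\ell\asymp h^{-p}$ disjoint cylinders, all inside a fixed cylinder in $U_0$, and keep an arbitrary subset of them. By the Varshamov–Gilbert lemma there are at least $2^{\ell/8}$ subsets, including the empty one, which differ pairwise in at least $\ell/8$ places. The corresponding matrices are $\epsilon h^\alpha/C$ apart in $L^2(U_0)$. Their divergences from $A=I$ are at most $C\epsilon^2\ell$. For small $\epsilon$, Fano's inequality (Tsybakov (2009), Chapter 2) completes the proof. ∎

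## 4. Application to aquifer identification.

The properties of an aquifer ordinarily do not change during a test, and often only one record of the head is available. Sagar, Yakowitz and Duckstein (1975) and Yakowitz and Noren (1976) proposed to identify such systems by local regression on estimated derivatives. The preceding lemmas justify a method of this kind with no smoothness of the medium.

Let $\tau=1$, and let $A,b,c$ depend on $x$ only. Apply one forcing function $f$ of the form (ii), and take $n$ measurements of $u=u_f$ as in (iii). Fix times $0<t_1<\dots<t_D<1$. Define $\hat A(x)$ by (2), with the $j$th term now computed from $\hat u$ and $f$ at $(t_j,x)$.

**THEOREM 4.** *With probability one, $f$ and $u$ determine $(A,b,c)$ among admissible operators with time-independent coefficients. If $h\to0$ and $nh^{d+6+\epsilon}\to\infty$ for some $\epsilon>0$, then*

$$E\int_\Omega|\hat A-A|^2\to0.$$

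**PROOF.** Let $x_0$ be a Lebesgue point of $A$. Apply Lemma 3 at $z_0=(t_1,x_0)$, with $R$ so small that the cylinders of radius $4R$ about the points $(t_j,x_0)$ are disjoint and lie in $U$. By time invariance, the translates

$$u^{(j)}(t,x)=u(t+t_j-t_1,x)$$

are local solutions at $z_0$. They take the place of the $u_j$, and we must verify (9) for them.

Given $u_{g_1},\dots,u_{g_D}\in V$, delay $g_l$ by $t_l-t_1$ and let $g$ be the sum of the delayed functions. A solution vanishes until its forcing begins. Hence the map

$$(u_{g_1},\dots,u_{g_D})\mapsto(G_hu_g^{(1)},\dots,G_hu_g^{(D)})$$

is block triangular, with identity blocks on the diagonal. Its other blocks are bounded by Lemma 3(a), so its inverse is bounded uniformly in $h$. Approximating by combinations of the $e_\nu$, as in Lemma 4, gives (9).

The rest of Lemma 4 uses only (9), and Lemma 5 does not use independence between rows. The proofs of Theorems 1(a) and 2 therefore give uniqueness of $A$ and consistency.

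For $b$ and $c$, let $\xi(x)$ be the square matrix whose rows are the integrals of $(u,\nabla u)(t,x)$ over $d+1$ disjoint time intervals. Repeat the density argument of Theorem 1(a), with test functions $\varphi_1(t)\varphi_2(x)$ in which $\varphi_1$ is supported in one interval and has integral one. It shows that $\xi(x)$ has a nondegenerate Gaussian law on $\mathbb R^{(d+1)^2}$ for almost every $x$. So almost surely $\xi(x)$ is invertible almost everywhere. Integrating $(b-b')\cdot\nabla u+(c-c')u=0$ over the intervals gives $b=b'$ and $c=c'$. ∎

Some limits of these results should be noted. The forcing must act throughout the domain, as distributed recharge or heating does. In the steady case this cannot be avoided while $b$ is unknown. If all the $f_j$ vanish on an open set, the equation can be multiplied there by a smooth positive function, which changes $A$ but not the solutions.

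The sharpness of $D$ concerns uniqueness with all three coefficients unknown, and we have not found the least number when $b$ and $c$ are known. From noisy data we estimate only $A$. The bandwidth in Theorem 3 depends on $\alpha$, and the lower bound does not cover forcing functions which oscillate faster as $n$ grows. No optimal rate is claimed for a single record.

## REFERENCES

ALBERTI, G. S. (2022). Non-zero constraints in elliptic PDE with random boundary values and applications to hybrid inverse problems. *Inverse Problems* **38** 124005.

AVELLANEDA, M. and LIN, F.-H. (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* **40** 803–847.

BAL, G. and UHLMANN, G. (2013). Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. *Comm. Pure Appl. Math.* **66** 1629–1652.

BONITO, A., COHEN, A., DEVORE, R., PETROVA, G. and WELPER, G. (2017). Diffusion coefficients estimation for elliptic partial differential equations. *SIAM J. Math. Anal.* **49** 1570–1592.

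BOULLÉ, N., HALIKIAS, D., OTTO, S. E. and TOWNSEND, A. (2026). One-shot identification of analytic systems. arXiv:2611.30470.

CAFFARELLI, L. A. (1989). Interior a priori estimates for solutions of fully non-linear equations. *Ann. of Math.* **130** 189–213.

GILBARG, D. and TRUDINGER, N. S. (1983). *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, Berlin.

LADYŽENSKAJA, O. A., SOLONNIKOV, V. A. and URAL'CEVA, N. N. (1968). *Linear and Quasilinear Equations of Parabolic Type.* Amer. Math. Soc., Providence.

LIU, Y., CHANG, X. and HU, Q. (2026). Minimax estimation of linear functionals in the Darcy inverse problem. arXiv:2611.01290.

NICKL, R., VAN DE GEER, S. and WANG, S. (2020). Convergence rates for penalized least squares estimators in PDE constrained regression problems. *SIAM/ASA J. Uncertain. Quantif.* **8** 374–413.

OWHADI, H. and ZHANG, L. (2007). Metric-based upscaling. *Comm. Pure Appl. Math.* **60** 675–723.

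SAGAR, B., YAKOWITZ, S. and DUCKSTEIN, L. (1975). A direct method for the identification of the parameters of dynamic nonhomogeneous aquifers. *Water Resources Research* **11** 563–570.

SCHUSTER, E. and YAKOWITZ, S. (1979). Contributions to the theory of nonparametric regression, with application to system identification. *Ann. Statist.* **7** 139–149.

SIMON, L. (1983). Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. *Ann. of Math.* **118** 525–571.

STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

YAKOWITZ, S. and NOREN, P. (1976). On the identification of inhomogeneous parameters in dynamic linear partial differential equations. *J. Math. Anal. Appl.* **53** 521–538.
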